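# A Coding Theorem for the Age of Information: Worst-Case Aging of Arbitrary Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freshness can be measured by the mutual information between the current source value and the delivered packets. For stationary Markov sources this is a function of the age of information, but in general it is not. We show that the average age still governs the worst case over all finite-alphabet sources, provided that each packet may carry one coded symbol in place of one sample. Let $h$ be the entropy rate of the source, and let $\bar H$ be the receiver's time-average uncertainty about the current value. Suppose that the packet timing is stationary, ergodic and independent of the source, with average age $\bar\Delta$. Then a single encoder achieves $\bar H\le 2\bar\Delta h+2$ bits for every source. In the worst case over sources and alphabets, the coefficient of $h$ is at least $\bar\Delta$, and the factor 2 cannot be replaced by a smaller universal constant. For a FIFO queue with i.i.d. service times of finite variance, the best worst-case coefficient is exactly the minimum average age. This remains true when the sampling times may depend on the source. The additive two bits can be removed on every alphabet at the price of a larger absolute factor.

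## I. Introduction

A monitor that follows a remote source through a network always acts on old data. The *age of information* $\Delta_n=n-U_n$, where $U_n$ is the generation time of the newest delivered packet, records how old [1]. Its time average has been computed and optimized for many networks [2]. Unlike entropy and capacity, however, the average age is usually adopted by definition and is not derived from a coding theorem.

Sun and Cyr [3] proposed an information-theoretic measure of freshness: the mutual information $I(X_n;W_n)$ between the current source value $X_n$ and the received data $W_n$. For Markov sources, they showed that it is a function of the age and that a threshold sampling policy maximizes its time average. They left non-Markov sources open. Later studies considered hidden Markov models [7], non-monotone aging [8], and receivers that keep several packets [9]. For such sources, the age alone does not determine what the receiver knows.

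We ask how uncertain the receiver must be about the present when all that is known of the source is that it produces $h$ bits per slot. Packets keep the size of one sample, but they may be coded. The contributions are as follows.

- We consider any system whose timing is stationary, ergodic and independent of the source. It may have many hops, losses, reordering and correlated delays. Up to an additive constant, the worst-case uncertainty per bit of entropy rate lies between $\bar\Delta$ and $2\bar\Delta$, and both ends are sharp (Theorem 1). The encoder needs neither feedback nor the law of the source.

- For the queue of [3], with service times of finite variance, the best worst-case coefficient is exactly the minimum average age (Theorem 2). The converse covers samplers that watch the source and signal through their timing. Every threshold policy has coefficient $\max\{\bar\Delta,1/\rho\}$, where $\rho$ is its throughput.

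- These bounds have an additive term of two bits, so they are informative for symbols of many bits. We also prove bounds with no additive term on every alphabet (Theorem 3). For zero-wait sampling, an encoder that knows the source law achieves $\bar H\le\bar\Delta h$, and this is sharp even for binary sources.

All optimality statements concern the worst case over sources. We do not find the best uncoded sampler for an individual non-Markov source.

### A. Relationship with Previous Work

The closest studies are [3], its journal version [4], and the work of Feng and Yang [6].

- The threshold policies and the value of the minimum average age are due to [3]–[5]. We prove a new optimality property of these policies.

- Feng and Yang [6] showed that, for a stationary Markov source, the entropy of the path since the last sample equals the age times the entropy rate. Their argument uses the fact that one sample summarizes the past. For a general source, it would require packets of unbounded size.

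- Our main encoder is sequential random binning. Classifying competing sequences by their first disagreement with the true one follows Chang, Draper and Sahai [10], who studied error exponents. Binning was also used for streaming over burst erasures in [11]. Timely source codes [12], [13] minimize the age of losslessly decoded symbols, whereas we bound the uncertainty about the current symbol.

- Our backlog formula is of Loynes type [14]. Lemma 3 adapts an idea of Crandall and Tartar [15] on maps that preserve order and integrals.

To our knowledge, the bounds of Lemmas 3 and 6 and the resulting coding theorems are new.

## II. System Model

Time is slotted and logarithms are binary. The source $X_1,X_2,\ldots$ takes values in a finite alphabet $\mathcal X$, with $B=\log|\mathcal X|\ge1$. Its law is arbitrary and need not be stationary. Write $X^n=(X_1,\ldots,X_n)$ and
$$\eta_t=H(X_t\mid X^{t-1}),\qquad h=\limsup_{N\to\infty}\frac1N H(X^N).$$

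At most one packet is generated per slot. A packet generated in slot $s$ carries its time stamp and a *payload* in $\mathcal X$. An *encoder* computes the payload from $X^s$, from timing information, and from independent randomness shared with the receiver. The packet is delivered in slot $s+1$ or later, or it is lost.

The receiver's data $W_n$ consist of the shared randomness together with the time stamps, delivery times and payloads of all packets delivered by slot $n$. We study two settings.

**Stationary systems.** The timing process specifies, for each $s\in\mathbb Z$, whether a packet is generated in slot $s$ and what its delay is. It is stationary, ergodic, and independent of the source and the shared randomness. Packets with $s\le0$ are empty. We assume $\bar\Delta=\mathbb E[\Delta_0]<\infty$. The throughput $\rho$ is the probability that a packet is generated in slot 0 and eventually delivered.

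**The FIFO queue.** Packets pass through one non-preemptive FIFO server that is empty at time 1. The service times $Y_i$ are i.i.d. positive integers, independent of the source and of all other randomness. We write $m=\mathbb E[Y]$ and assume $\mathbb E[Y^2]<\infty$. A *causal scheme* chooses generation times and payloads from the source values and deliveries seen so far. It may be randomized and may know the source law. For such a scheme, we set $\Delta_n=\infty$ before the first delivery.

## III. The Aging Coefficient as a Measure of Freshness

Since $I(X_n;W_n)=H(X_n)-H(X_n\mid W_n)$, the time-average amount of mutual information lost to aging is
$$\bar H=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N H(X_n\mid W_n).$$

**Definition 1.** The *aging coefficient* $\Lambda$ of a stationary system is the infimum of the numbers $\lambda\ge0$ with the following property. There is a finite $c$ such that, for every finite alphabet and every source, some encoder achieves $\bar H\le\lambda h+c$.

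In this definition the encoder may know the source law and the entire timing process. The definition does not mention the age. Two examples show what has to be overcome.

*1) Unlimited packets.* If a packet could carry all of $X^s$, the chain rule would give $H(X_n\mid W_n)\le\sum_{t\le n}\eta_t\Pr[\Delta_n>n-t]$, and hence $\bar H\le\bar\Delta h$. With one-symbol packets this argument fails, because a bursty source can leave the receiver arbitrarily far behind.

*2) Uncoded samples.* Let the service time be a constant $d\ge2$, so that the age-optimal policy samples every $d$ slots. Let $X_1,\ldots,X_d$ be independent and uniform, and let $X_{n+d}=X_n$. Then $h=0$, but the samples leave $\bar H=B(1-1/d)$. So without coding, even the age-optimal policy satisfies no bound of the form $\lambda h+c$.

## IV. Coding and Sampling for Information Freshness

### A. The Encoder and the Sampling Policies

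The *hashing encoder* uses independent, uniformly random functions $F_s:\mathcal X^s\to\mathcal X$, which are shared with the receiver. A packet generated in slot $s$ carries $F_s(X^s)$.

A *threshold policy* for the queue generates packets at times $S_{i+1}=S_i+G_i$, where
$$G_i=\max\{Y_i,b_i\}.$$
The $b_i$ are i.i.d., independent of the service times, and take values in $\{b,b+1\}$ for an integer $b\ge1$. Such randomization is used under a sampling-rate constraint [4]. The case $b_i\equiv1$ is the *zero-wait* policy.

We draw the first generation time from the stationary law of this renewal process. The policy then agrees, from time 1 on, with a stationary system. As verified in Section VI, this system has
$$\rho=\frac1{\mathbb E[G]},\qquad \bar\Delta=m+\frac{\mathbb E[G(G-1)]}{2\,\mathbb E[G]}.\tag{1}$$

To describe the best threshold, define
$$f(u)=\mathbb E\Big[\min_{g\in\mathbb Z,\ g\ge Y}\Big\{\tfrac12g(g-1)-ug\Big\}\Big].\tag{2}$$
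This function is finite, concave and strictly decreasing, and $f(0)\ge0$. It therefore has a unique root $\beta\ge0$.

At $u=\beta$, the minimum in (2) is attained at $g=\max\{Y,b^*\}$, where $b^*=\max\{1,\lceil\beta\rceil\}$. By (1), the policy $b_i\equiv b^*$ has average age
$$\bar\Delta_{\rm opt}=m+\beta.$$
This is the minimum average age of the queue; see [3, Theorem 1] or Lemma 7 below.

### B. Main Results

**Theorem 1.** *In every stationary system, the hashing encoder satisfies*
$$\sum_{n=1}^N H(X_n\mid W_n)\le\lambda H(X^N)+2N\tag{3}$$
*with $\lambda=2\bar\Delta$, for every finite-alphabet source and every $N$. Moreover,*
$$\max\{\bar\Delta,1/\rho\}\le\Lambda\le2\bar\Delta,$$
*and the supremum of $\Lambda/\bar\Delta$ over stationary systems equals 2.*

*Proof.* See Section V. ∎

**Theorem 2.** *Consider the FIFO queue with i.i.d. service times of finite variance.*

*(a) Under any threshold policy, the hashing encoder satisfies (3) with $\lambda=\max\{\bar\Delta,1/\rho\}$. Hence $\Lambda=\max\{\bar\Delta,1/\rho\}$.*

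*(b) With the threshold $b^*$, every finite-alphabet source satisfies*
$$\bar H\le\bar\Delta_{\rm opt}\,h+2.$$

*(c) For every $\lambda<\bar\Delta_{\rm opt}$ and every finite $c$, there is a stationary finite-alphabet Markov source on which every causal scheme has $\bar H>\lambda h+c$.*

*Proof.* See Section VI. ∎

For a stationary source, part (b) says that the time-average mutual information is at least $H(X_1)-\bar\Delta_{\rm opt}h-2$.

Part (a) joins freshness and rate, the two objectives contrasted in [3]. The cost of a source bit is the larger of the average age and the time per delivered packet. At the age-optimal threshold, the age is the larger one.

The receiver does not need the source law either. Inequality (5) below bounds its logarithmic loss on each individual sequence in terms of the code length under any chosen model. With a universal model [16], one receiver meets the asymptotic bounds of Theorems 1 and 2 for all stationary sources on $\mathcal X$. We make no claim about decoding complexity.

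The next theorem removes the additive term.

**Theorem 3.** *Fix any finite alphabet with at least two symbols.*

*(a) In every stationary system, the hashing encoder achieves $\bar H\le45\,\bar\Delta h$ for every source.*

*(b) In the FIFO queue, an encoder that knows the source law achieves $\bar H\le\bar\Delta h$ under the zero-wait policy. With a suitable constant wait after each delivery, it achieves $\bar H\le\sqrt2\,\bar\Delta_{\rm opt}h$.*

*(c) In a stationary system, $\bar H\le\lambda h$ is achievable for all sources only if $\lambda\ge\bar\Delta$. In the FIFO queue with timing independent of the source values, it is achievable for all sources only if $\lambda\ge\bar\Delta_{\rm opt}$.*

*Proof.* See Section VII. ∎

In particular, suppose that zero-wait is age-optimal, as it is for constant service times. Then, under source-independent timing, the best worst-case ratio $\bar H/h$ equals $\bar\Delta_{\rm opt}$ on every alphabet.

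## V. Proof of Theorem 1

We compare the receiver's ignorance with the backlog of a fluid queue. The source adds its code length to this queue, and each packet removes about $B$ bits. The backlog can be huge, but only about $B$ bits of it can concern the current symbol. The backlog truncated at this level obeys a conservation law.

### A. Reduction to a Truncated Backlog

Fix $N$, a distribution $\mu$ on $\mathcal X^N$, and a sequence $x$ with $\mu(x)>0$. Put $e_t=-\log\mu(x_t\mid x^{t-1})$ for $1\le t\le N$, and $e_t=0$ for all other integers $t$. Write
$$e(s,n]=\sum_{s<t\le n}e_t,\qquad \ell=\sum_te_t=-\log\mu(x).$$

Let $C>0$. For a sequence $g=(g_0,g_1,\ldots)$ of non-negative integers, set $T_r=g_0+\cdots+g_r$ and define
$$Q_n(g)=\max_{r\ge0}\big\{e(n-T_r,n]-rC\big\},\qquad w(g)=\sum_{n\in\mathbb Z}\min\{C,Q_n(g)\}.$$

Let $\mathcal S=\{U_n:n\in\mathbb Z\}$ be the set of time stamps that are at some moment the newest one delivered. This is a non-empty stationary random set, so it is almost surely unbounded in both directions. List it as $\cdots<S_i<S_{i+1}<\cdots$. Let $G_i=S_{i+1}-S_i$, and let $D_i$ be the first slot $n$ with $U_n=S_i$. For $D_i\le n<D_{i+1}$, put
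$$g^{(n)}=(\Delta_n,G_{i-1},G_{i-2},\ldots).$$
For this sequence, $s_r:=n-T_r=S_{i-r}$. The packets with stamps $s_0>s_1>\cdots$ have all been delivered by slot $n$. The law of $g^{(n)}$ does not depend on $n$.

Let $p_n$ be the marginal of $\mu$ on $\mathcal X^n$, conditioned on agreement with all payloads delivered by slot $n$. Put $\iota_n=-\log p_n(x^n)$. The receiver's prediction $q_n$ is the equal mixture of the uniform law on $\mathcal X$ and the law of the last symbol under $p_n$. Thus
$$-\log q_n(x_n)\le1+\min\{B,\iota_n\}.\tag{4}$$
If $B=1$, then (3) is trivial, so assume $B>1$ in the next lemma.

**Lemma 1.** *With $C=B-1$, averaging over the hash functions and the timing gives*
$$\sum_{n=1}^N\mathbb E[-\log q_n(x_n)]\le2N+\mathbb E\,w(g^{(0)}).\tag{5}$$

*Proof.* Fix the timing. Classify each $y\in\mathcal X^n$ by the least $r$ such that $y^{s_r}=x^{s_r}$, where prefixes of non-positive length are empty.

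Class $r$ has mass at most $\mu(x^{s_r})=\mu(x^n)2^{e(s_r,n]}$. A sequence in this class agrees with the payloads at $s_0,\ldots,s_{r-1}$ with probability $2^{-rB}$. Hence
$$\mathbb E_F[2^{\iota_n}]\le\sum_{r\ge0}2^{e(s_r,n]-rB}\le2^{Q_n(g^{(n)})}\sum_{r\ge0}2^{-r}=2^{Q_n(g^{(n)})+1}.$$
By (4) and Jensen's inequality,
$$\mathbb E_F[-\log q_n(x_n)]\le2+\min\{C,Q_n(g^{(n)})\}.$$
Average over the timing, replace $g^{(n)}$ by the identically distributed $g^{(0)}$, and sum over $n$. ∎

### B. The Conservation Law

Lemmas 2 and 3 hold for every $C>0$ and every finitely supported non-negative sequence $(e_t)$ with sum $\ell$.

**Lemma 2.** *The following assertions hold.*

*(a) $w$ is non-decreasing in every coordinate.*

*(b) The map $a\mapsto w(a,g_1,g_2,\ldots)$ is concave, with increments in $[0,\ell]$.*

*(c) If $g$ is a stationary random sequence with finite mean, then $\mathbb E\,w(g)=\ell\,\mathbb E[g_0]$.*

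*Proof.* The term $r=0$ is non-negative, so only indices $r\le\ell/C$ can attain the maximum in $Q_n$. Since $\sum_ne(n-T,n]=\ell T$,
$$\sum_nQ_n(g)\le\ell\sum_{r\le\ell/C}T_r<\infty.\tag{6}$$

Part (a) holds because every $Q_n$ is non-decreasing in $g$.

For (b), suppress the coordinates after the first. We have $Q_{n+1}(a+1)=Q_n(a)+e_{n+1}$, and therefore
$$w(a+1)-w(a)=\sum_n\big[\min\{C,Q_n(a)+e_{n+1}\}-\min\{C,Q_n(a)\}\big].$$
The $n$th term lies in $[0,e_{n+1}]$. It is non-increasing in $Q_n(a)$, and hence in $a$.

For (c), let $g'=(g_1,g_2,\ldots)$ and $R(g)=\sum_n(Q_n(g)-C)^+$. Separating $r=0$ from $r\ge1$ gives
$$Q_n(g)=e(n-g_0,n]+\big(Q_{n-g_0}(g')-C\big)^+.$$
Summing over $n$ yields
$$w(g)+R(g)=\ell g_0+R(g').$$
The variables $R(g)$ and $R(g')$ have the same law, and they are integrable by (6). Taking expectations proves (c). ∎

The sequence $g^{(0)}$ need not be stationary, and its entries may be strongly dependent. To apply the conservation law, we stretch every short gap to the time elapsed since the newest packet arrived.

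**Lemma 3.** *In every stationary system, $\mathbb E\,w(g^{(0)})\le2\bar\Delta\ell$.*

*Proof.* Write $a\vee j=\max\{a,j\}$. For integers $j\ge0$, define
$$u_i(j)=w(G_i\vee j,\ G_{i-1}\vee j,\ \ldots)-\ell j.$$
Lemma 2(c) gives $w(j,j,\ldots)=\ell j$. Hence $u_i(j)\ge0$ by Lemma 2(a).

Let $D_i\le n<D_{i+1}$, and take $j=n-D_i\le\Delta_n$. By Lemma 2(a) and (b),
$$\begin{aligned}
w(g^{(n)})&\le w(\Delta_n,\ G_{i-1}\vee j,\ \ldots)\\
&\le\ell(\Delta_n-j)+w(j,\ G_{i-1}\vee j,\ \ldots)\\
&\le\ell\Delta_n+u_i(n-D_i).
\end{aligned}\tag{7}$$

Let $\nu=\Pr[0\in\mathcal S]$. Let $\mathbb E^0$ and $\Pr^0$ refer to conditioning on $0\in\mathcal S$, with the indexing $S_0=0$. Under this conditioning the gaps form a stationary sequence with mean $1/\nu$ [17, Ch. 1]. So Lemma 2(c) gives
$$\mathbb E^0[u_0(j)]=\ell\,\mathbb E^0[(G_0-j)^+].$$

Now let slot $n$ send the amount $u_i(n-D_i)$ to position $S_i$. Position $S_i$ receives $u_i(j)$ at most once for each $j\ge0$. By stationarity, the mean amount sent by slot 0 equals the mean amount received at position 0. The mean of the last term in (7) is therefore at most
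$$\nu\sum_{j\ge0}\mathbb E^0[u_0(j)]=\ell\,\nu\,\mathbb E^0\big[\tfrac12G_0(G_0+1)\big].\tag{8}$$

Let $\Gamma$ be the distance from 0 to the last point of $\mathcal S$ strictly before 0. For $a\ge1$ we have $\Pr[\Gamma=a]=\nu\Pr^0[G_0\ge a]$, so (8) equals $\ell\,\mathbb E[\Gamma]$. Since $U_0\in\mathcal S$ and $U_0<0$, we have $\Gamma\le\Delta_0$. Taking expectations in (7) completes the proof. ∎

Take $\mu$ to be the source law. Then $\ell$ has mean $H(X^N)$. Also $H(X_n\mid W_n)\le\mathbb E[-\log q_n(X_n)]$, because $q_n$ is determined by $W_n$. Lemmas 1 and 3 now give (3) with $\lambda=2\bar\Delta$.

### C. The Converse Bounds

Let $V_t$, $t\in\mathbb Z$, be independent uniform $k$-bit strings, and set
$$X_n=(V_{n-K+1},\ldots,V_n).\tag{9}$$
This is a stationary Markov source with $h=k$.

**Lemma 4.** *For the source (9), every encoder in a stationary system and every causal scheme for the queue satisfy*
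$$H(X_n\mid W_n)\ge k\,\mathbb E[\min\{\Delta_n,K\}]-\log K.$$

*Proof.* Let $\tau=\min\{\Delta_n,K\}\in\{1,\ldots,K\}$, and let $\omega$ collect all randomness other than the source.

Every delivered packet was generated by slot $n-\tau$. For each fixed $s$, the stamps, payloads and delivery times of the packets generated by slot $s$ are functions of $(V_{\le s},\omega)$. Hence $W_n$ is a function of $\Xi=(\tau,V_{\le n-\tau},\omega)$. The chain rule gives
$$\begin{aligned}
Kk&=H(X_n\mid V_{\le n-K},\omega)\\
&\le H(\tau)+H(V_{n-K+1},\ldots,V_{n-\tau}\mid\tau)+H(X_n\mid\Xi)\\
&\le\log K+k(K-\mathbb E[\tau])+H(X_n\mid W_n).
\end{aligned}$$
Rearranging proves the lemma. ∎

Letting $k\to\infty$ and then $K\to\infty$ gives $\Lambda\ge\bar\Delta$.

**Lemma 5.** *In every stationary system, $\Lambda\ge1/\rho$.*

*Proof.* We use the existence of seeded extractors [18, Theorem 6.14]. For $a>k$ and $\epsilon>0$, there is a map $\mathrm{Ext}$ from $a$ input bits and $d=\log(a-k)+2\log(1/\epsilon)+O(1)$ seed bits to $k+d-2\log(1/\epsilon)-O(1)$ output bits with the following property. If the input has min-entropy at least $k$ and the seed is uniform and independent of it, then the output is within total variation distance $\epsilon$ of uniform.

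If $\rho=1$, the claim follows from $\Lambda\ge\bar\Delta\ge1$. Otherwise, fix $0<\varepsilon<1-\rho$ and put $K=\lceil(\rho+\varepsilon)L\rceil\le L$. Call a block of $L$ slots *good* if at most $K-2$ of the packets generated in it are ever delivered. By the ergodic theorem, a block is good with probability at least $1-\varepsilon$ once $L$ is large.

Let $B$ be a large even integer. Take the extractor with $a=KB$, $k=3B/2$ and $\epsilon=1/B$, and truncate its output to $B$ bits.

The source consists of independent blocks of length $L$. The first $K$ symbols of a block form a uniform $KB$-bit string $M$. Each later symbol is $\mathrm{Ext}(M,\alpha_n)$, with a fresh uniform seed $\alpha_n$. For fixed $L$, this source has $h\le KB/L+O(\log B)$.

In the first $K$ slots of a block, $X_n$ is uniform and independent of $W_n$. Now consider a later slot $n$ of a good block. Condition on the timing, the encoder's randomness, the earlier blocks, and the seeds before slot $n$. Then $W_n$ is a function of $M$ with at most $2^{(K-2)B}$ values.

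With probability at least $1-2^{-B/2}$, the observed value has at least $2^{3B/2}$ preimages, and $M$ is conditionally uniform on them. In that case the conditional law of $X_n$ is within $1/B$ of uniform. Coupling it with a uniform variable and applying Fano's inequality shows that its entropy is at least $B-2$. Thus every encoder has
$$\bar H\ge(1-\varepsilon)(1-2^{-B/2})(B-2).$$
Letting $B\to\infty$ gives $\Lambda\ge(1-\varepsilon)L/K$. Finally, let $L\to\infty$ and $\varepsilon\to0$. ∎

To see that the factor 2 is sharp, generate a packet every $d$ slots with a uniform phase, and deliver each packet after one slot. Then $\bar\Delta=(d+1)/2$, while Lemma 5 gives $\Lambda\ge d$. Letting $d\to\infty$ completes the proof of Theorem 1.

## VI. Proof of Theorem 2

### A. Achievability

Consider a stationary threshold policy. The event $\Delta_0=a$ means that $-a=S_i$ for some $i$ and that $Y_i\le a<G_i+Y_{i+1}$. Given a renewal at $-a$, the earlier gaps are i.i.d. and independent of the later variables. So the entries of $g^{(0)}$ after the first are i.i.d. copies of $G$, independent of $\Delta_0$.

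Let $Y'$ be an independent copy of $Y$. Since $Y\le G$,
$$\Pr[\Delta_0=a]=\rho\big(\Pr[G+Y'>a]-\Pr[Y>a]\big)=\rho\Pr[Y'\le a<G+Y'].$$
Hence $\Delta_0$ has the law of $Y'+J$, where $J$ is independent of $Y'$ and $\Pr[J=j]=\rho\Pr[G>j]$ for $j\ge0$. This proves (1). It also shows that $\Delta_0$ is stochastically at least $Y$.

**Lemma 6.** *Under a threshold policy, $\mathbb E\,w(g^{(0)})\le\ell\max\{\bar\Delta,\mathbb E[G]\}$.*

*Proof.* We first show that, for every integer $y\ge0$,
$$\mathbb E[(G-y)^+]-\mathbb E[(\Delta_0-y)^+]\le(\mathbb E[G]-\bar\Delta)^+.\tag{10}$$
If $y\le b$, the first expectation is $\mathbb E[G]-y$ and the second is at least $\bar\Delta-y$. If $y\ge b+1$, then $(G-y)^+=(Y-y)^+$, so the left side is non-positive.

Define $\psi(a)=\ell a-\mathbb E\,w(a,G_1,G_2,\ldots)$, where the $G_r$ are i.i.d. copies of $G$. By Lemma 2(b), $\psi$ is convex with increments in $[0,\ell]$. It can therefore be written as
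$$\psi(a)=\psi(0)+\sum_{y\ge0}\zeta_y(a-y)^+,\qquad \zeta_y\ge0,\quad\sum_y\zeta_y\le\ell.$$
Lemma 2(c) gives $\mathbb E[\psi(G)]=0$. Together with (10), this implies $\mathbb E[\psi(\Delta_0)]\ge-\ell(\mathbb E[G]-\bar\Delta)^+$. Consequently,
$$\mathbb E\,w(g^{(0)})=\ell\bar\Delta-\mathbb E[\psi(\Delta_0)]\le\ell\max\{\bar\Delta,\mathbb E[G]\}.$$
This proves the lemma. ∎

Lemmas 1 and 6, with the lower bound of Theorem 1, prove part (a). For the threshold $b^*$, we have $G\le Y+b^*-1\le Y+\beta$. Thus $\mathbb E[G]\le\bar\Delta_{\rm opt}$, and part (b) follows.

### B. Converse for All Causal Schemes

The next lemma uses the per-packet decomposition of [3]. We prove it directly because our schemes may depend on the source and need not be regenerative.

**Lemma 7.** *For every $0<\lambda<\bar\Delta_{\rm opt}$ there is a $K$ such that, for every source and every causal scheme,*
$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[\min\{\Delta_n,K\}]\ge\lambda.$$

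*Proof.* For $K\ge\lambda$, define
$$\Phi_K(t)=\sum_{a=0}^{t-1}\big(\min\{a,K\}-\lambda\big),\qquad
\chi_K=\mathbb E_Y\Big[\min_{g\ge Y}\mathbb E_{Y'}\Phi_K(g+Y')\Big]-\mathbb E\,\Phi_K(Y).$$
The function $\Phi_K$ is non-decreasing for $t\ge\lambda$. So the minimum may be restricted to the finite set $Y\le g\le Y+\lceil\lambda\rceil$.

The functions $\Phi_K$ are uniformly bounded below, and they increase with $K$ to $t(t-1)/2-\lambda t$. Monotone convergence gives $\chi_K\to f(\lambda-m)$. This limit is positive because $\lambda-m<\beta$. Fix $K$ with $\chi_K\ge0$.

Fix $N$. Alter the scheme after slot $N$ so that it generates a packet whenever the server would otherwise be idle. This does not change $\Delta_1,\ldots,\Delta_N$.

Let $A_i$ be the slot in which packet $i$ starts service, and let $D_i=A_i+Y_i$. For $D_i\le n<D_{i+1}$ we have $\Delta_n\ge n-A_i$. Hence
$$\sum_{n=D_i}^{D_{i+1}-1}\big(\min\{\Delta_n,K\}-\lambda\big)\ge\Phi_K(A_{i+1}-A_i+Y_{i+1})-\Phi_K(Y_i).\tag{11}$$

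Let $\mathcal F_i$ be generated by the whole source, the scheme's randomness, and $Y_1,\ldots,Y_i$. Then $A_{i+1}$ is $\mathcal F_i$-measurable, $Y_{i+1}$ is independent of $\mathcal F_i$, and $A_{i+1}-A_i\ge Y_i$. Condition first on $\mathcal F_i$ and then on $\mathcal F_{i-1}$. This shows that the right side of (11) has mean at least $\chi_K\ge0$ given $\mathcal F_{i-1}$.

Let $I\le N$ be the number of packets with $A_i\le N$. The event $\{i\le I\}$ belongs to $\mathcal F_{i-1}$, so we may sum (11) over $i\le I$ and take expectations. Each slot before $D_1$ contributes $K-\lambda\ge0$. Therefore
$$\mathbb E\sum_{n=1}^{D_{I+1}-1}\big(\min\{\Delta_n,K\}-\lambda\big)\ge0.$$
Finally, $0<D_{I+1}-N\le2\max_{i\le N+1}Y_i$, and this maximum has mean $o(N)$. Each slot after $N$ contributes at most $K$. Dividing by $N$ proves the lemma. ∎

Given $\lambda<\bar\Delta_{\rm opt}$, apply Lemma 7 with a positive $\lambda'\in(\lambda,\bar\Delta_{\rm opt})$. By Lemma 4, every causal scheme has $\bar H\ge\lambda'k-\log K$ on the source (9), whose entropy rate is $k$. Taking $k$ large proves part (c). This argument does not use the limit on the payload size.

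## VII. Proof of Theorem 3

### A. Stationary Systems

We use the notation of Section V-A, with $\mu$ equal to the source law and now $C=B/4$. Then $p_n$ is the posterior law of $X^n$ given $W_n$.

Let $\gamma(u)=u\log(2/u)$ for $0\le u\le1/2$, and $\gamma(u)=1$ for $u\ge1/2$. This function is non-decreasing, concave and subadditive. It is at most $u\log(2/u)$ on $[0,1]$.

*Step 1: a sharper form of (4).* We claim that
$$H(X_n\mid W_n)\le\mathbb E[\xi_n],\qquad\xi_n=\min\{B,\iota_n\}+\gamma\big(1-p_n(X^n)\big).\tag{12}$$
Fix $W_n$ and let $\delta=1-\max_yp_n(y)$, so that $\delta\le1-p_n(X^n)$. If $\delta\ge1/2$, the claim follows from (4).

If $\delta<1/2$, reveal whether $X^n$ is the most likely sequence, and apply (4) to the conditional law when it is not. This bounds the entropy of $X_n$ by
$$(1-\delta)\log\frac1{1-\delta}+\delta\log\frac1\delta+\delta+\delta\,\mathbb E\big[\min\{B,\iota_n\}\mid X^n\text{ is not most likely}\big].$$
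The first and last terms sum to $\mathbb E[\min\{B,\iota_n\}]$, because $\log\frac1{1-\delta}\le1\le B$. The middle terms sum to $\gamma(\delta)$. This proves (12).

*Step 2: averaging over the hash functions.* Fix $x$ and the timing, and write $Q_n=Q_n(g^{(n)})$. If $Q_n\ge C$, then $\xi_n\le B+1\le8\min\{C,Q_n\}$.

Suppose instead that $Q_n<C$. Then $e(s_r,n]\le(r+1)B/4\le rB/2$ for all $r\ge1$. For $1\le t\le n$, let $r(t)$ be the least $r$ with $s_r<t$, and put $\delta_t=1-2^{-e_t}$.

No delivered payload depends on symbols after $s_0$. Hence $2^{\iota_n}=2^{e(s_0,n]}(1+Z)$, where $Z$ is the total mass of the wrong prefixes of length $s_0$ that agree with the payloads, divided by $\mu(x^{s_0})$.

The prefixes that first differ from $x$ at time $t$ have relative mass $\delta_t2^{e(t-1,s_0]}\le\delta_t2^{r(t)B/2}$. Each of them agrees with the payloads with probability at most $2^{-r(t)B}$. Therefore
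$$\mathbb E_F[Z]\le\sum_{1\le t\le s_0}\delta_t2^{-r(t)/2}.$$
We also have
$$\iota_n\le e(s_0,n]+\frac Z{\ln2},\qquad 1-p_n(x^n)\le Z+\sum_{s_0<t\le n}\delta_t,\qquad \delta_t\le e_t\ln2.$$
Apply Jensen's inequality and subadditivity to $\gamma$. In both cases we obtain
$$\mathbb E_F[\xi_n]\le8\min\{C,Q_n\}+\sum_{t=1}^n2^{-r(t)/2}\Big[e_t+\delta_t\log\frac1{\delta_t}+\Big(1+\frac{r(t)}2\Big)\delta_t\Big].\tag{13}$$

*Step 3: averaging over the source and the timing.* Each of $e_t$, $\delta_t$ and $\delta_t\log(1/\delta_t)$ has mean at most $\eta_t$. For the last one, note that it is at most the entropy of the indicator of a single symbol given $x^{t-1}$, which is at most $H(X_t\mid X^{t-1}=x^{t-1})$.

The sum in (13) thus has source average at most $\sum_t\eta_t\theta_{r(t)}$, where $\theta_r=(3+r/2)2^{-r/2}$. The sequence $\theta_r$ decreases to zero, and $\sum_r\theta_r<14.5$.

Apply Lemma 3 to a sequence with a single nonzero entry, of size $(r+1)C$. For this sequence $w(g)=CT_r$, so $\mathbb E[T_r]\le2(r+1)\bar\Delta$. Since $r(t)\le r$ exactly when $T_r>n-t$, stationarity gives
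$$\sum_{n\ge t}\mathbb E[\theta_{r(t)}]=\sum_{r\ge0}(\theta_r-\theta_{r+1})\,\mathbb E[T_r]\le2\bar\Delta\sum_{r\ge0}\theta_r\le29\bar\Delta.$$
By Lemma 3, the first term of (13) contributes at most $16\bar\Delta H(X^N)$ in total. Hence $\sum_{n\le N}H(X_n\mid W_n)\le45\bar\Delta H(X^N)$, which proves part (a).

### B. The Queue

Wait a fixed integer time $z\ge0$ after each delivery, so that $S_i=D_{i-1}+z$, and use the stationary version of this policy. Let $S_1$ be the first positive generation time.

Given $S_1,\ldots,S_i$ and the values of the earlier payloads $P^{i-1}$, the encoder sends the function $P_i$ of $X^{S_i}$, with values in $\mathcal X$, that has the largest conditional entropy. For fixed timing, put $\kappa_i=H(P_i\mid P^{i-1})$. This depends only on $S_1,\ldots,S_i$. Set $\kappa_i=0$ for $i\le0$ and $\eta_t=0$ for $t\le0$.

For fixed timing and $D_{i-1}\le n<D_i$, we have
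$$H(X_n\mid P^{i-1})\le\kappa_i+\sum_{S_i<t\le n}\eta_t.\tag{14}$$
If $n\le S_i$, this holds because $X_n$ is one of the functions available to the encoder. If $n>S_i$, write the left side as
$$I(X_n;X^{S_i}\mid P^{i-1})+H(X_n\mid X^{S_i}).$$
Mutual information is convex in the channel from $X^{S_i}$ to $\mathcal X$, so a deterministic channel maximizes it. The first term is therefore at most $\kappa_i$, and the chain rule bounds the second.

Sum (14) over $n\le N$ and average over the timing. The term $\kappa_i$ appears at most $z+Y_i$ times, and only if $S_i\le N+z$. The variable $Y_i$ is independent of $S_1,\ldots,S_i$, and the $\kappa_i$ that appear sum to at most $H(X^{N+z})$. These terms thus contribute at most $\bar G\,H(X^{N+z})$, where $\bar G=m+z$.

Each service period contains $Y_i(Y_i-1)/2$ pairs $(t,n)$ with $S_i<t\le n<D_i$. By stationarity, each $\eta_t$ appears at most $v/\bar G$ times on average, where $v=\mathbb E[Y(Y-1)]/2$. Consequently,
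$$\bar H\le(\bar G+v/\bar G)\,h.$$
For $z=0$, the coefficient is the zero-wait average age, by (1).

It remains to choose $z$. The equation $f(\beta)=0$ reads
$$v=\beta m+\mathbb E\sum_{a\ge Y}(\beta-a)^+,$$
so $v\le\beta m+\beta^2/2$. If $\sqrt v\le m$, take $z=0$, which gives $|\bar G-v/\bar G|\le m$. Otherwise choose $z$ with $|\bar G-\sqrt v|\le1/2$, which gives $|\bar G-v/\bar G|\le5/4$. Since $m\ge1$, in both cases
$$(\bar G+v/\bar G)^2=4v+(\bar G-v/\bar G)^2\le4\beta m+2\beta^2+2m^2=2\bar\Delta_{\rm opt}^2.$$
This proves part (b).

### C. Converse on a Fixed Alphabet

Use the stationary binary symmetric Markov source of [3], with flip probability $q$. Its entropy rate is $h_2(q)$, where $h_2$ is the binary entropy function. When the timing is independent of the source, any encoder satisfies
$$H(X_n\mid W_n)\ge\mathbb E\Big[h_2\Big(\frac{1-(1-2q)^{\min\{\Delta_n,K\}}}2\Big)\Big].$$
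As $q\to0$, the expression inside the expectation, divided by $h_2(q)$, tends to $\min\{\Delta_n,K\}$. The convergence is uniform over the $K$ possible values. Part (c) follows by letting $K\to\infty$ for a stationary system, and from Lemma 7 for the queue.

## VIII. Numerical Results

We evaluate (1) and Theorem 2 for the service distribution used in [3], in which $Y$ is 1 or 11 with equal probability. Here $m=6$, $\beta=65/16$ and $b^*=5$.

| Threshold | $1/\rho$ | $\bar\Delta$ | $\Lambda$ |
|---|---|---|---|
| 1 (zero-wait) | 6 | 10.583 | 10.583 |
| 5 (age-optimal) | 8 | 10.0625 | 10.0625 |
| 11 | 11 | 11 | 11 |
| 30 | 30 | 20.5 | 30 |

The age determines the coefficient for thresholds up to 11, and the throughput determines it beyond 11.

For example, take any source with 1000-bit symbols and an entropy rate of 10 bits per slot. With threshold 5, the receiver's average uncertainty about the current symbol is below 103 bits, whatever the memory or burstiness of the source.

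## IX. Conclusion

We have given the average age an operational meaning that requires no Markov assumption. With one-symbol coded packets and stationary, ergodic, source-independent timing, it determines the aging coefficient within a sharp factor of two. For a FIFO queue with i.i.d. service times of finite variance, the minimum average age is exactly the best worst-case coefficient over all causal schemes. It remains open whether $\bar H\le\bar\Delta_{\rm opt}h$ is achievable with no additive term on every alphabet when zero-wait is not age-optimal.
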